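# How Many Robots Replace the Extra Measurement? Team-Size Thresholds for Coverage with Random-Feature Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a team of $n$ robots can learn and cover an unknown field efficiently using only measurements taken where the robots stand. Du, Lin, Shen and Egerstedt model the field by $2D$ random Fourier features, and their regret bound relies on one extra measurement per step, taken anywhere at no cost. We show that the value of this measurement has a threshold in the team size. For a generic known prior mean, the threshold is exactly $n=2D$. From that size on, regret $O(\log T)$ is attainable without the extra measurement for almost every field. Below it, the best rate is $\sqrt T$. For zero mean and fields of bounded contrast, the threshold has order $D$ and also governs the worst case. If $n\ge CD$, any policy using the extra measurement can be simulated without it, and a greedy algorithm has regret $O(\sqrt T)$. If $2\le n\le cD$ and the permitted contrast is a large enough constant, the minimax regret is $\Theta(T^{2/3})$.

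## 1. Introduction

Robots that monitor a wildfire or a spill should gather where the phenomenon is strongest. Coverage control expresses this goal through a locational cost weighted by a density (Cortés et al., 2004). When the density is unknown, learning and coverage conflict. The cost involves the density over each robot's whole cell, while a robot senses only the point it occupies.

Existing methods resolve the conflict by adding exploration. Schwager et al. (2009) learn the weights of basis functions, and recover the true density under a richness condition on the trajectories. Todescato et al. (2017) and Santos et al. (2021) send robots on exploratory moves guided by a **Gaussian process (GP)**. Benevento et al. (2020) bound the regret assuming that the cost can be minimized globally. Wei et al. (2021) schedule exploration phases on a graph and obtain $O(T^{2/3}\log^3T)$ for a local notion of regret, and later treat several tasks (Wei et al., 2026). Zhang et al. (2024) obtain square-root regret for a different coverage objective.

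Du et al. (2025) use a **random-feature GP (RFGP)** with $D$ frequencies and give a bound of order $\sqrt{nDT}$, up to logarithms. However, in every step their algorithm also measures the field at the point of largest posterior variance, and no robot is charged for going there. We call this measurement the **probe**. Their proof bounds each step's regret by the posterior deviation at the probe, and discards the information collected by the robots.

An RFGP field has only $2D$ unknown coefficients, so a large team might identify it merely by covering it. We therefore ask: *how many robots make the probe unnecessary?* Counting parameters does not settle this. The robots' positions depend on the field and on the features, so they could lie on the zero set of a feature combination. Conversely, a combination that the robots cannot see could be irrelevant to coverage.

The problem is an instance of linear partial monitoring, where observability separates the rates $\sqrt T$ and $T^{2/3}$ (Kirschner et al., 2020). It is also known that informative optimal actions make exploration unnecessary (Hao et al., 2020), while uninformative ones can force $\sqrt T$ regret (Broder and Rusmevichientong, 2012). These results do not say which case a given team is in, and we know of no earlier team-size threshold for coverage regret. Our contributions are as follows.

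**c1)** For a generic known prior mean, the regret attainable without the probe for almost every field drops from $\sqrt T$ to $O(\log T)$ exactly at $n=2D$ (Theorem 1).

**c2)** For zero mean, bounded contrast and $n\ge CD$, the probe is worth at most a constant factor, for every field and every horizon. A greedy algorithm attains $O(\sqrt T)$ regret with no probe and no exploration (Theorem 2).

**c3)** The order $D$ in c2 is optimal. For $2\le n\le cD$, the minimax regret without the probe is $\Theta(T^{2/3})$ (Theorem 3).

## 2. Problem Formulation

Let $\mathcal D\subset\mathbb R^2$ be compact and convex with nonempty interior. A configuration $x=(x^1,\dots,x^n)\in\mathcal D^n$ has Voronoi cells $\mathcal V^i$ and distance function $d_x(q)=\min_i\|q-x^i\|$. For $f\in C(\mathcal D)$ put
$$
\ell(x,f)=\int_{\mathcal D}d_x(q)^2f(q)\,dq,\qquad \ell^*(f)=\min_x\ell(x,f),\qquad \Delta(x,f)=\ell(x,f)-\ell^*(f).
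$$

Draw $v_1,\dots,v_D$ independently from $\mathcal N(0,\tau^{-2}\mathbf I)$, the spectral law of the RBF kernel (Rahimi and Recht, 2007). Define
$$
\phi(q)=D^{-1/2}\big(\sin v_j^\top q,\ \cos v_j^\top q\big)_{j\le D},\qquad g_\theta=\phi^\top\theta,\qquad \mathcal F=\{g_\theta:\theta\in\mathbb R^{2D}\}.
$$
Then $\|\phi(q)\|=1$. Almost surely the features are linearly independent on $\mathcal D$, and we assume that they are. The field is $f_\theta=\mu+g_\theta$. The mean $\mu\in C(\mathcal D)$ and the features are known, while $\theta\in\Theta_\mu=\{\theta:f_\theta>0\}$ is unknown. A statement about almost every $\theta$ holds with probability one under the Gaussian RFGP prior conditioned on positivity. For $\mu=0$ and $\rho\ge1$ we also use the closed convex cone of fields with *contrast* at most $\rho$,
$$
\mathcal C_\rho=\{\theta:\ g_\theta\ge0,\ \max_{\mathcal D}g_\theta\le\rho\min_{\mathcal D}g_\theta\}.
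$$

At time $t$, a *probe-free* policy $\pi$ chooses $x_t$ from the past, possibly at random. It observes $y_t^i=f(x_t^i)+\epsilon_t^i$, with independent $\mathcal N(0,\sigma^2)$ noise of known variance $\sigma^2>0$. A *probing* policy gets one more such measurement at a point of its choice. The regret is
$$
R_T(\pi,f)=\mathbb E\sum_{t\le T}\Delta(x_t,f).
$$
As in Assumption 3 of Du et al., a policy may minimize $\ell$ exactly and reach any configuration in one step. All selections below are taken to be measurable.

After translating and scaling, $\tau=1$ and $B(0,r_0)\subset\mathcal D\subset B(0,r_1)$. Unless stated otherwise, the constants $c,C$ depend only on $\mathcal D$, $\tau$ and, where it appears, $\rho$. Constants in asymptotic statements about $T$ may depend on all other fixed quantities.

Let $\Omega$ be the open set of configurations with distinct robots in the interior of $\mathcal D$. For $x\in\Omega$ put
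$$
M_i(x,g)=\int_{\mathcal V^i}(q-x^i)g(q)\,dq,\qquad M=(M_1,\dots,M_n).
$$
We use three standard facts. First, $\nabla_x\ell(x,g)=-2M(x,g)$. Second, $M$ is locally Lipschitz in $x$, with constant proportional to $\|g\|_\infty$. Third, every optimal configuration of a positive field $f$ lies in $\Omega$ and satisfies $M(x,f)=0$. Finally, $\operatorname{dist}(x,x')$ denotes Euclidean distance minimized over relabelings of the robots.

## 3. Density Learning from Coverage Configurations

In this section we show that any good configuration of at least $CD$ robots determines the field.

### 3.1 Resolution of Random Features

The first lemma says that $\mathcal F$ behaves like the polynomials of degree about $\sqrt D$.

**Lemma 1.** *Let $D$ be large enough.*

*(a) With probability at least $1-1/D$, for every $\theta$ and $m\ge1$, the degree-$m$ Taylor polynomial $p_m$ of $g_\theta$ at $0$ satisfies*
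$$
\|g_\theta-p_m\|_\infty\le C^mm^{-m/2}\|\theta\|,\qquad\text{and}\qquad \|\theta\|\le D^{C\sqrt D}\|g_\theta\|_\infty. \tag{1}
$$

*(b) With probability at least $1-e^{-cD}$, every $L$-Lipschitz function $u$ on $\mathcal D$ with $|u|\le L$ is within $CL/\sqrt D$ of $\mathcal F$ in the uniform norm.*

*Proof.* See Appendix A.

Ming and Yu (2026) prove approximation bounds of the same type as (b), and upper bounds on the singular values of random feature matrices. The second inequality in (1) is a lower bound; see Li (2024) for related deterministic estimates.

### 3.2 Spread Configurations

Call $x$ *spread* if $\max_{\mathcal D}d_x\le h_n$, where $h_n=16r_1\rho^{1/3}n^{-1/2}$. Optimal quantizers are known to have this kind of property (Gruber, 2004). We need a version that does not require knowing the field.

**Lemma 2.** *For every configuration $x$ that is not spread, there is a spread $x'$ with $\ell(x',f)<\ell(x,f)$ for all positive $f$ of contrast at most $\rho$. In particular, optimal configurations of such fields are spread.*

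Write $\|g\|_x^2=\frac1n\sum_ig(x^i)^2$.

**Lemma 3.** *There is a constant $C_*$ such that, on the event of Lemma 1(a), the following holds for all $n\ge C_*D$, all spread $x$ and all $\theta$:*
$$
\|g_\theta\|_\infty\le e^{C\sqrt D}\|g_\theta\|_x. \tag{2}
$$
*Moreover, for each $\alpha>0$ there is $C_\alpha$, independent of $n$ and $D$, such that*
$$
\|g_\theta\|_\infty\le C_\alpha\varepsilon^{-\alpha}\big(\|g_\theta\|_x+\varepsilon\|\theta\|\big)\qquad\text{for all }0<\varepsilon\le1. \tag{3}
$$

*Proof of Lemmas 2 and 3.* See Appendix B.

The bounds hold for all spread configurations at once. They therefore apply to configurations that depend on the features and on the data.

## 4. Probe-Free Coverage Algorithm

For $\mu=0$, define
$$
A_t=\mathbf I+\sum_{s\le t}\sum_i\phi(x_s^i)\phi(x_s^i)^\top,\qquad \theta_t=A_t^{-1}\sum_{s\le t}\sum_i\phi(x_s^i)y_s^i.
$$
Here $\theta_t$ is the RFGP posterior mean for prior variance $\sigma^2$. It can be updated recursively in $O(D^2)$ operations per measurement. Algorithm 1 differs from that of Du et al. in two ways: it has no probe, and a projection replaces the confidence term.

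> **Algorithm 1: Greedy RFGP coverage**
>
> Set $\hat\theta_0=0$. For $t=1,2,\dots$:
> 1. Move to a minimizer $x_t$ of $\ell(\cdot,g_{\hat\theta_{t-1}})$. If $\hat\theta_{t-1}=0$, use the constant density instead.
> 2. Measure at the robots' positions, and update $A_t$ and $\theta_t$.
> 3. Let $\hat\theta_t$ be the projection of $\theta_t$ onto $\mathcal C_\rho$ in the norm $\|\gamma\|_{A_t}=(\gamma^\top A_t\gamma)^{1/2}$.

By Lemma 2, the projection keeps every $x_t$ spread, however poor the current estimate is.

## 5. Regret Analysis

We first record the routine upper bounds that hold for every team. They serve as benchmarks.

**Proposition 1.** *Fix $n$, $\mu$ and the features. A probing policy attains $R_T=O(\sqrt T)$ uniformly over bounded sets of $\theta$, and $R_T=O(\log T)$ for almost every $\theta$. Without the probe, the corresponding rates $O(T^{2/3})$ and $O(\sqrt T)$ are each attainable.*

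*Proof.* See Appendix C.

**Theorem 1 (exact threshold).** *Let $n,D\ge1$. There is a finite-dimensional space $\mathcal G\subset C(\mathcal D)$, depending only on $n$ and $\mathcal D$, with the following property. Almost surely over the frequencies, for every $\mu_0\in C(\mathcal D)$ and almost every $\mu\in\mu_0+\mathcal G$:*

*(a) If $n\ge2D$, some probe-free policy has $R_T=O(\log T)$ for almost every $\theta\in\Theta_\mu$.*

*(b) If $n<2D$, every probe-free policy has $\limsup_TR_T/\sqrt T>0$ for almost every $\theta\in\Theta_\mu$.*

*If $D>6n$, then almost surely the conclusion of (b) holds for every $\mu$, including $\mu=0$.*

*Proof.* See Appendix D.

Thus (a) and (b) hold for a prevalent set of means in the sense of Hunt et al. (1992). An arbitrarily small random perturbation of any given mean satisfies them. The next two theorems treat zero mean and cover all fields of bounded contrast.

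**Theorem 2 (large teams).** *Let $\mu=0$, let $\rho\ge1$, and let $D$ be large enough. With probability at least $1-1/D$, the following holds for every $n\ge C_*D$.*

*(a) There is $K\le e^{C\sqrt D}$ such that every probing policy $\pi$ has a probe-free counterpart $\pi'$ with*
$$
R_T(\pi',g_\theta)\le K\,R_T(\pi,g_\theta)\qquad\text{for all }T\text{ and all }\theta\in\mathcal C_\rho.
$$

*(b) Algorithm 1 has $R_T=O(\sqrt T)$ uniformly over bounded subsets of $\mathcal C_\rho$, and $R_T=O(\log T)$ for almost every $\theta\in\mathcal C_\rho$. Moreover, for $0<\alpha\le\frac12$, all $T$ and all $\theta\in\mathcal C_\rho$,*
$$
R_T\le\frac{C\|\theta\|}{n}+C_\alpha\big(\|\theta\|+\sigma\sqrt D\big)\frac{(nT)^{1/2+\alpha}}{n^2}, \tag{4}
$$
*where the constants do not depend on $n$ or $D$.*

*Proof.* See Appendix E.

The bound (4) has no exponential dependence on $D$. It also decreases with $n$, whereas the bound of Du et al. increases.

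**Theorem 3 (small teams).** *Let $\mu=0$. There are constants $c_*>0$ and $\rho_0$, depending only on $\mathcal D$ and $\tau$, such that for large $D$ the following holds with probability at least $1-e^{-cD}$. For all $2\le n\le c_*D$, $\rho\ge\rho_0$ and $B>0$,*
$$
\inf_{\pi\text{ probe-free}}\ \sup_{\theta\in\mathcal C_\rho,\ \|\theta\|\le B}R_T(\pi,g_\theta)=\Theta(T^{2/3}).
$$

*Proof.* See Appendix F.

Table 1 collects the rates.

| Setting | Worst case | Almost every field |
|---|---|---|
| Probe, any $n$ | $O(\sqrt T)$ | $O(\log T)$ |
| No probe, $\mu=0$, $n\ge C_*D$ | $O(\sqrt T)$ | $O(\log T)$ |
| No probe, $\mu=0$, $2\le n\le c_*D$ | $\Theta(T^{2/3})$ | $\sqrt T$ |
| No probe, generic $\mu$, $n\ge2D$ | $O(T^{2/3})$ | $O(\log T)$ |
| No probe, generic $\mu$, $n<2D$ | $O(T^{2/3})$ | $\sqrt T$ |

*Table 1: Regret rates. The entry $\sqrt T$ means that $O(\sqrt T)$ is attainable and that every policy has $o(\sqrt T)$ only on a null set. Rows with $\mu=0$ refer to $\mathcal C_\rho$ with $\rho\ge\rho_0$.*

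## 6. Conclusion

In the RFGP model, the probe changes the regret exponent for small teams and is redundant for large ones. The transition occurs when the number of robots is comparable to the number of features. For a generic mean and almost every field, it occurs exactly at $n=2D$.

The results assume a time-invariant field that belongs to the model, and the upper bounds assume exact minimization of the cost. The lower bounds are asymptotic in $T$, and their constants may be very small. For zero mean we have located the threshold only up to constant factors. Whether it is again $2D$ for almost every field remains open.

## Appendix A. Proof of Lemma 1

We use three classical inequalities. Let $p$ be a real polynomial of degree at most $m$ in two variables, and let $B=B(0,r)$.

- **(P1)** Chebyshev: $\sup_{\lambda B}|p|\le(2\lambda)^m\sup_B|p|$ for $\lambda\ge1$.
- **(P2)** Bernstein–Markov (Kellogg, 1928): $\|\nabla p(q)\|\le\min\{m(r^2-\|q\|^2)^{-1/2},\,m^2/r\}\sup_B|p|$ for $q\in B$.
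- **(P3)** Remez (Brudnyi and Ganzburg, 1973): $\sup_B|p|\le(8|B|/|E|)^m\sup_E|p|$ for measurable $E\subset B$ of positive area.

**Part (a).** Write $g_\theta(q)=D^{-1/2}\sum_j\operatorname{Re}(a_je^{\mathrm iv_j^\top q})$, where $\sum_j|a_j|^2=\|\theta\|^2$. The variable $e^{\|v_j\|^2/8}$ has mean $4/3$ and variance $2/9$. Hence its average over $j$ is at most $2$ with probability at least $1-1/(2D)$. On this event, $D^{-1}\sum_j\|v_j\|^{2k}\le2\cdot8^kk!$ for all $k$. Taylor's theorem and Cauchy–Schwarz give
$$
\|g_\theta-p_m\|_\infty\le\|\theta\|\,r_1^{m+1}\big(2\cdot8^{m+1}/(m+1)!\big)^{1/2},
$$
which proves the first inequality in (1).

Let $k=\lceil2\sqrt D\rceil$, so that $\binom{k+2}2>2D$. For each $j$, choose a real polynomial $P_j$ of degree at most $k$ that vanishes at $\pm v_l$ for all $l\ne j$ and has $\sup_{B(0,1)}|P_j|=1$. Choose it as a function of those $v_l$ only.

By (P3) on $B(0,D)$, the part of that disc where $|P_j|\le D^{-5k}$ has area at most $8\pi D^{-3}$. Since $v_j$ is independent of $P_j$, a union bound shows that with probability at least $1-1/(2D)$,
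$$
D^{-2}\le\|v_j\|\le D\quad\text{and}\quad|P_j(v_j)|>D^{-5k}\qquad\text{for all }j.
$$
The polynomial
$$
Q_j(v)=\frac{P_j(v)}{P_j(v_j)}\cdot\frac{v_j^\top(v+v_j)}{2\|v_j\|^2}
$$
equals $1$ at $v_j$ and vanishes at the other $2D-1$ points $\pm v_l$. Therefore $a_j=2\sqrt D\,\big(Q_j(-\mathrm i\nabla)g_\theta\big)(0)$. By (P2), the absolute values of the coefficients of $Q_j$ sum to at most $D^{Ck}$.

The derivatives of $g_\theta$ at $0$ of order at most $k+1$ agree with those of $p_D$. By (P2), they are at most $D^{Ck}\|p_D\|_\infty$. Thus
$$
\|\theta\|\le D^{Ck}\|p_D\|_\infty\le D^{Ck}\big(\|g_\theta\|_\infty+C^DD^{-D/2}\|\theta\|\big).
$$
For large $D$, the last term is absorbed into the left side.

**Part (b).** Now let $k=\lfloor c_0\sqrt D\rfloor$ for a small constant $c_0$. Let $P$ be real, of degree at most $k$, with $\sup_{B(0,1)}|P|=1$. By (P3), one of the sets $\{v\in B(0,1):\pm P(v)>16^{-k}\}$ has area at least $\pi/4$. Its Gaussian measure therefore exceeds $1/14$.

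These sets form a class of VC dimension at most $d=\binom{k+2}2$. By the $\varepsilon$-net theorem (Blumer et al., 1989), every member of measure above $1/14$ contains some $v_j$, except with probability $2(2eD/d)^d2^{-D/28}$. This is at most $e^{-cD}$ when $c_0$ is small.

On the good event, let $\Lambda\ge1$ and $\|\omega\|\le\Lambda$. By (P1), every $P$ of degree at most $k$ satisfies
$$
|P(\omega)|\le(32\Lambda)^k\max_{j:\|v_j\|\le1}|P(v_j)|.
$$
By Hahn–Banach, there are real weights $b_j$, supported on $\{j:\|v_j\|\le1\}$, with $\sum_j|b_j|\le(32\Lambda)^k$ and $\sum_jb_jP(v_j)=P(\omega)$ for all such $P$. Apply this to the Taylor polynomial of degree $k-1$ of $v\mapsto e^{\mathrm iv^\top q}$. With $\Lambda=k/(64er_1)$, we obtain for $q\in\mathcal D$
$$
\Big|e^{\mathrm i\omega^\top q}-\sum_jb_je^{\mathrm iv_j^\top q}\Big|\le\frac{2(32\Lambda r_1)^k}{k!}\le2^{1-k}. \tag{5}
$$

Extend $u$ to a $CL$-Lipschitz function, bounded by $CL$, with period $4r_1$ in each variable. Jackson's theorem approximates it within $CL/\Lambda$ by a trigonometric polynomial whose frequencies have norm at most $\Lambda$. That polynomial has $O(\Lambda^2)$ coefficients, each of size $O(L)$. Replace each exponential using (5) and take the real part. The total error is at most $CL(\Lambda^{-1}+\Lambda^22^{-k})\le CL/\sqrt D$. ∎

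## Appendix B. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Convexity gives $|B(q,s)\cap\mathcal D|\ge(s/2r_1)^2|\mathcal D|$ for $q\in\mathcal D$ and $s\le2r_1$. Suppose $H=\max d_x>h_n$, which forces $n\ge2$. We relocate one robot.

If two robots coincide, remove one at no cost. Otherwise choose $i$ with $|\mathcal V^i|\le|\mathcal D|/n$, and let $s$ be the distance from $x^i$ to its nearest neighbor. Since $B(x^i,s/2)\cap\mathcal D\subset\mathcal V^i$, we have $s\le4r_1/\sqrt n$ and $s\le2H$. Removing robot $i$ raises $d_x^2$ only on $\mathcal V^i$, and by at most $s(2H+s)\le4Hs$. So the cost rises by at most
$$
16r_1|\mathcal D|Hn^{-3/2}\max f.
$$

Reinsert the robot at a point $q_0$ with $d_x(q_0)=H$. On $B(q_0,H/4)\cap\mathcal D$, the squared distance falls by at least $H^2/2$. So the cost falls by at least
$$
|\mathcal D|H^4\min f/(128r_1^2).
$$
Because $H>h_n$, this gain is at least twice the loss.

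The move does not depend on $f$, and it lowers $\ell(\cdot,1)$ by at least $|\mathcal D|h_n^4/(256r_1^2)$. Repeating it therefore produces a spread configuration after finitely many steps. ∎

**Proof of Lemma 3.** We first prove a planar estimate in the spirit of Coppersmith and Rivlin (1992). If $x$ is spread and $p$ has degree at most $m$, where $1\le m\le c\sqrt n$, then
$$
\|p\|_\infty\le C^m\|p\|_x. \tag{6}
$$

Let $B=B(0,r_0)$, $W(q)=1-\|q\|^2/r_0^2$ and $P=pW^m$. Let $|P|$ attain its maximum $P^*$ over $B$ at $q_0$. By (P1),
$$
P^*\ge(3/4)^m\sup_{B/2}|p|\ge(3/16)^m\sup_B|p|.
$$
For $p\ne0$ this forces $W(q_0)\ge3/16$. By (P2), $\|\nabla P\|\le CmP^*$ where $W\ge1/8$. Hence $|p|\ge|P|\ge P^*/2$ on a disc $B(q_0,c_1/m)\subset B$.

If $h_n\le c_1/(2m)$, the $h_n$-discs around the robots in this disc cover $B(q_0,c_1/(2m))$. There are therefore at least $cn/m^2$ such robots, and $\|p\|_x\ge cP^*/m$. Applying (P1) to pass from $B$ to $\mathcal D$ proves (6).

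As is usual for sampling inequalities (Rieger and Zwicknagl, 2010), we now apply (6) to a Taylor polynomial. By (1),
$$
\|g_\theta\|_\infty\le C_1^m\big(\|g_\theta\|_x+m^{-m/2}\|\theta\|\big),\qquad1\le m\le c\sqrt n, \tag{7}
$$
with $C_1\ge1$. Take $m_D=\lceil C_2\sqrt D\rceil$, which is admissible when $n\ge C_*D$. If $C_2$ is large, then $C_1^{m_D}m_D^{-m_D/2}D^{C\sqrt D}\le\frac12$. The second inequality in (1) then gives
$$
\|g_\theta\|_\infty\le2C_1^{m_D}\|g_\theta\|_x, \tag{8}
$$
which is (2).

For (3), let $m\ge1$ be the least integer with $m^{-m/2}\le\varepsilon$. Then $m=o(\log(1/\varepsilon))$ as $\varepsilon\to0$, so $C_1^m\le C_\alpha\varepsilon^{-\alpha}$. Use (7) if $m\le m_D$, and (8) otherwise. ∎

## Appendix C. Auxiliary Lemmas and Proof of Proposition 1

In this appendix and the next, constants may depend on all fixed problem data. Call a finite-dimensional space $\mathcal G\subset C(\mathcal D)$ *rich* if it has the following two properties.

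- **(R1)** If $x,x'\in\Omega$ differ as sets, then some $g\in\mathcal G$ vanishes at all robots of $x$ and $x'$ and has $\ell(x,g)-\ell(x',g)=1$.
- **(R2)** For every $x\in\Omega$, the map $g\mapsto\big(g(x^1),\dots,g(x^n),M(x,g)\big)$ sends $\mathcal G$ onto $\mathbb R^{3n}$.

The next proof adapts the finite witness argument of Amir et al. (2023) to Lipschitz families.

**Lemma 4.** *If $D>6n$, then $\mathcal F$ is almost surely rich.*

*Proof.* By duality, it suffices to show that $\mathcal F$ is annihilated by no measure in the two families
$$
(d_x^2-d_{x'}^2)\mathbf 1_{\mathcal D}\,dq+\sum_i\big(a_i\delta_{x^i}+a_i'\delta_{x'^i}\big),\qquad\sum_i\big(\xi_i^\top(q-x^i)\mathbf 1_{\mathcal V^i}\,dq+a_i\delta_{x^i}\big).
$$
Here $x$ and $x'$ differ as sets in the first family, and $(\xi,a)\ne0$ in the second. Each family consists of nonzero measures $\nu_p$, indexed by an open subset of $\mathbb R^k$ with $k\le6n$.

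Put $\Psi(p,v)=\int(\cos v^\top q+\sin v^\top q)\,d\nu_p(q)$. For each $p$, this is a nonzero analytic function of $v$. All its $v$-derivatives are locally Lipschitz in $(p,v)$.

Suppose $\Psi(p,v_j)=0$ for every $j$. Each zero has finite order. So for each $j$, some derivative $\Psi_j=\partial_v^{\beta_j}\Psi$ vanishes at $(p,v_j)$ while its partial derivative in one coordinate of $v$ does not. There are countably many choices of these multi-indices and coordinates; fix one.

By the mean value theorem, the equation $\Psi_j(p,v_j)=0$ locally makes the chosen coordinate of $v_j$ a Lipschitz function of $p$ and the other coordinate. Hence the bad tuples $(v_1,\dots,v_D)$ lie in countably many Lipschitz images of subsets of $\mathbb R^{k+D}$. They form a null set because $k+D<2D$. ∎

Call a positive field $f$ *regular* if it has an optimal configuration $x^*$ and a constant $\kappa>0$ with
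$$
\Delta(x,f)\ge\kappa\operatorname{dist}(x,x^*)^2\qquad\text{for all }x.
$$
Generic quadratic growth is a familiar consequence of Alexandrov's theorem; see Drusvyatskiy et al. (2016) for background.

**Lemma 5.** *Let $e_1,\dots,e_k$ be a basis of $\mathcal G\subset C(\mathcal D)$, and let $f_u=\mu_0+\sum_ju_je_j$ with $\mu_0\in C(\mathcal D)$.*

*(a) If $x'$ is optimal for $f_{u'}$, then $\Delta(x',f_u)\le C\|u-u'\|$. For almost every $u$, also $\Delta(x',f_u)\le C_u\|u-u'\|^2$ for all such $u'$ and $x'$.*

*(b) Suppose $\mathcal G$ is rich and $N\subset\Omega$ is null. Then almost every positive $f_u$ is regular and has no optimal configuration in $N$.*

*Proof.* (a) Let $L(x)=(\ell(x,e_j))_{j\le k}$, and let $x^*$ be optimal for $f_u$. Optimality of $x'$ gives
$$
\Delta(x',f_u)\le\langle u-u',L(x')-L(x^*)\rangle. \tag{9}
$$
Since $L$ is bounded, the first claim follows.

The function $F(u)=\ell^*(f_u)$ is concave and Lipschitz. By Alexandrov's theorem, it has a second-order expansion at almost every $u$. At such a point there is $K>0$ with
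$$
F(u+z)\ge F(u)+\langle z,\nabla F(u)\rangle-K\|z\|^2\qquad\text{for all }z.
$$
Combine this with $\ell(x,f_u)+\langle z,L(x)\rangle\ge F(u+z)$ and optimize over $z$. This yields
$$
\Delta(x,f_u)\ge\|L(x)-\nabla F(u)\|^2/(4K). \tag{10}
$$
In particular, $L(x^*)=\nabla F(u)$ for every optimal $x^*$. Now (9) and (10) give $\Delta(x',f_u)\le4K\|u-u'\|^2$.

(b) Let $f_u>0$ satisfy (10). By (R1), its optimum is unique up to relabeling. By (R2), the derivative of $L$ at $x^*$ is injective. So (10) gives quadratic growth near $x^*$, and compactness extends it to all $x$.

The equation $M(x,f_u)=0$ is affine in $u$ and has rank $2n$ by (R2). Locally in $x$, it expresses $2n$ coordinates of $u$ as locally Lipschitz functions of $x$ and the other coordinates. The parameters with an optimum in $N$ therefore lie in countably many Lipschitz images of subsets of $N\times\mathbb R^{k-2n}$. These images are null in $\mathbb R^k$. ∎

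Both lower bounds use the following standard change-of-measure argument.

**Lemma 6.** *Suppose $\sum_ig(x^i)^2\le K\Delta(x,f)$ for all $x$, and put $S=2\ell^*(f)-\ell^*(f+g)-\ell^*(f-g)$. Then every probe-free policy satisfies*
$$
R_T(\pi,f)\ge\frac{\sigma^2}{4K}\qquad\text{or}\qquad\max_\pm R_T(\pi,f\pm g)\ge\frac{ST}8.
$$

*Proof.* We have $\Delta(x,f+g)+\Delta(x,f-g)=2\Delta(x,f)+S\ge S$. So for one choice of sign, the event $\sum_t\Delta(x_t,f\pm g)\ge ST/2$ has probability at least $1/2$ under $f$.

The Kullback–Leibler divergence from the law of the history under $f$ to its law under $f\pm g$ equals
$$
\frac1{2\sigma^2}\mathbb E_f\sum_{t,i}g(x_t^i)^2\le\frac{K}{2\sigma^2}R_T(\pi,f).
$$
If the first alternative fails, this is below $1/8$. By Pinsker's inequality, the event then has probability at least $1/4$ under $f\pm g$. ∎

**Proof of Proposition 1.** Fix $2D$ points with linearly independent feature vectors. After $s\ge2D$ measurements that cycle through them, least squares has mean squared error $O(1/s)$.

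With the probe, take one such measurement in every step and play an optimum of the current estimate. Lemma 5(a) bounds the expected regret of step $t$ by $O(t^{-1/2})$, and by $O(1/t)$ for almost every $\theta$.

Without the probe, let a robot take these measurements on a fixed schedule that uses $\Theta(t^\beta)$ of the first $t$ steps. Play an optimum of the estimate in the other steps. The regret is $O(T^\beta+T^{1-\beta/2})$ uniformly, and $O(T^\beta+T^{1-\beta})$ for almost every $\theta$. Choose $\beta=2/3$ and $\beta=1/2$, respectively. ∎

## Appendix D. Proof of Theorem 1

Call $x\in\Omega$ *blind* if $\phi(x^1),\dots,\phi(x^n)$ are linearly independent and some $g\in\mathcal F$ vanishes at all robots but has $M(x,g)\ne0$. Such a $g$ moves a centroid without changing any measurement. Let $\lambda(x)$ be the least eigenvalue of $\sum_i\phi(x^i)\phi(x^i)^\top$.

**Step 1: a fixed $x\in\Omega$ almost surely has $\lambda(x)>0$ if $n\ge2D$, and is almost surely blind if $n<2D$.**

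The minors of the $n\times2D$ matrix $(e^{\pm\mathrm iv_j^\top x^i})$ are entire functions of the frequencies. Take $v_j=-\mathrm ij\zeta$, where $\zeta\in\mathbb R^2$ makes the numbers $\zeta^\top x^i$ distinct. The matrix becomes a generalized Vandermonde matrix, whose minors are nonzero. Hence the feature matrix almost surely has rank $\min(n,2D)$. This settles the case $n\ge2D$.

Let $n<2D$, and put $D'=\lfloor n/2\rfloor<D$. Condition on the first $D'$ frequencies, and let $\mathcal F'$ be the span of their features. By the rank statement, every linear functional on $\mathcal F'$ is represented by a real measure supported on the robots. The measures on the robots that annihilate $\mathcal F'$ are the multiples of one measure $b$, which is nonzero exactly when $n$ is odd.

Let $u_i$ be the first coordinate of $(q-x^i)\mathbf 1_{\mathcal V^i}(q)$. Let $a_i$ be a measure on the robots that agrees with $u_i\,dq$ on $\mathcal F'$.

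Suppose every $g\in\mathcal F$ that vanishes at the robots has $M(x,g)=0$. Then $u_i\,dq$ agrees on $\mathcal F$ with a measure on the robots, necessarily of the form $a_i+t_ib$. In terms of Fourier transforms,
$$
\hat u_i(v)-\hat a_i(v)\in\mathbb R\,\hat b(v)\qquad\text{for all }i,\text{ at }v=v_{D'+1}.
$$
Assume for contradiction that this holds on a set of $v$ of positive measure.

If $n$ is even, analyticity gives $u_i\,dq=a_i$, which is impossible.

If $n$ is odd, analyticity gives $\operatorname{Im}(\hat u_i\overline{\hat b})=\operatorname{Im}(\hat a_i\overline{\hat b})$ everywhere. The left side tends to zero at infinity and the right side is a trigonometric sum, so both vanish. There are two cases.

- If $n=1$, this says that $u_1$ is even about $x^1$. But $u_1$ is odd and nonzero near $x^1$.
- If $n\ge3$, it follows that $\hat u_1\overline{\hat u_2}$ is real, so the cross-correlation of $u_1$ and $u_2$ is even. Its support lies in $\mathcal V^1-\mathcal V^2$, which is contained in a half-plane bounded by a line through $0$. The cross-correlation therefore vanishes. This is impossible because $\hat u_1$ and $\hat u_2$ are nonzero analytic functions.

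**Step 2: generic means.**

Let $N$ consist of the configurations in $\Omega$ with $\lambda(x)=0$ if $n\ge2D$, and of those that are not blind if $n<2D$. By Step 1 and Fubini's theorem, $N$ is almost surely null.

Fix a rich space $\mathcal G$, which exists by Lemma 4. For each $\theta$, apply Lemma 5(b) with $\mu_0+g_\theta$ in place of $\mu_0$. By Fubini's theorem, almost every $\mu\in\mu_0+\mathcal G$ has the following property:

$(\star)$ For almost every $\theta\in\Theta_\mu$, the field $f_\theta$ is regular and its optimum $x^*(\theta)$ lies outside $N$.

If $D>6n$, then $\mathcal F$ itself is almost surely rich, and $N$ is empty by (R2). Lemma 5(b) applied to $\mathcal F$ then gives $(\star)$ for every $\mu$. It remains to deduce (a) and (b) from $(\star)$.

**Step 3: proof of (a).**

Fix $\bar x$ with $\lambda(\bar x)>0$, and set $\hat\theta_0=0$. Epoch $k\ge1$ lasts $2^k$ steps. During it, the team stays at an optimum of $f_{\hat\theta_{k-1}}$ if that optimum has $\lambda\ge1/k$, and at $\bar x$ otherwise. Let $\hat\theta_k$ be the least-squares estimate from epoch $k$ alone.

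Given the past, $\hat\theta_k$ has mean squared error $O(2^{-k}/\lambda)$. This is always $O(k2^{-k})$.

Let $\theta$ be as in $(\star)$. By uniqueness and compactness, there is $\delta>0$ such that every optimum of $f_{\theta'}$ has $\lambda\ge\lambda(x^*(\theta))/2$ whenever $\|\theta'-\theta\|\le\delta$. The event $\|\hat\theta_{k-1}-\theta\|>\delta$ has probability $O(k2^{-k})$. Hence, for large $k$,
$$
\mathbb E\|\hat\theta_k-\theta\|^2=O(2^{-k}+k^24^{-k})=O(2^{-k}).
$$
By Lemma 5(a), for almost every $\theta$ each epoch has expected regret $O(1)$. Thus $R_T=O(\log T)$.

**Step 4: proof of (b).**

Near a blind configuration, project the coefficient vector of its function $g$ onto the orthogonal complement of $\phi(x^1),\dots,\phi(x^n)$. This gives a Lipschitz map $x\mapsto\gamma(x)$, invariant under relabeling, such that $g_{\gamma(x)}$ vanishes at the robots and $\|M(x,g_{\gamma(x)})\|\ge c$. Countably many such neighborhoods cover the blind configurations.

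Suppose a policy has $R_T=o(\sqrt T)$ on a set of positive measure. By $(\star)$ and Egorov's theorem, there is a compact set $E\subset\Theta_\mu$ of positive measure such that:

- $\sup_{\theta\in E}R_T(\pi,f_\theta)=o(\sqrt T)$;
- all fields in $E$ are regular with one constant $\kappa$;
- all their optima lie in one of the neighborhoods above.

For $\theta,\theta'\in E$ with optima $x,x'$, we have
$$
\kappa\operatorname{dist}(x,x')^2\le\ell(x',g_{\theta-\theta'})-\ell(x,g_{\theta-\theta'})\le C\operatorname{dist}(x,x')\|\theta-\theta'\|.
$$
So $\gamma_\theta=\gamma(x^*(\theta))$ is Lipschitz on $E$.

For small $\eta>0$, the maps $\theta\mapsto\theta\pm\eta\gamma_\theta$ have $2$-Lipschitz inverses, and they send $E$ into its $C\eta$-neighborhood $E_\eta$. Since $|E_\eta\setminus E|\to0$, for every small $\eta$ there is $\theta\in E$ such that both points $\theta\pm\eta\gamma_\theta$ lie in $E$.

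Apply Lemma 6 with $f=f_\theta$ and $g=\eta g_{\gamma_\theta}$. Since $g$ vanishes at the robots of $x^*=x^*(\theta)$, regularity allows $K=C\eta^2$. To bound $S$, move each robot of $x^*$ to the $(f\pm g)$-centroid of its cell. Because $M(x^*,f)=0$,
$$
S=\sum_\pm\Delta(x^*,f\pm g)\ge\sum_\pm\sum_i\frac{\|M_i(x^*,g)\|^2}{\int_{\mathcal V^i}(f\pm g)}\ge c\eta^2.
$$
Taking $\eta=T^{-1/4}$ gives $\sup_ER_T\ge c\sqrt T$ for all large $T$, a contradiction. ∎

## Appendix E. Proof of Theorem 2

Work on the event of Lemma 1(a).

**Part (a).** Let $\Gamma$ be the constant in (2), and put $K=\lceil2\Gamma^2\rceil$. The policy $\pi'$ runs $\pi$ internally. When $\pi$ requests a configuration $x$ and a probe point, $\pi'$ stays for $K$ steps at the spread configuration $x'$ of Lemma 2. If $x$ is already spread, it uses $x'=x$.

Least squares on these $K$ steps gives $\tilde\theta\sim\mathcal N(\theta,\sigma^2A^{-1})$, where $A=K\sum_i\phi(x'^i)\phi(x'^i)^\top$ is invertible by (2). Let $\Phi$ be the $(n+1)\times2D$ feature matrix of the requested points. For every $\gamma$,
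$$
\|\Phi\gamma\|^2\le(n+1)\Gamma^2\|g_\gamma\|_{x'}^2\le\gamma^\top A\gamma.
$$
Thus $\Phi A^{-1}\Phi^\top\preceq\mathbf I$.

Return to $\pi$ the vector $\Phi\tilde\theta$ plus independent centered Gaussian noise of covariance $\sigma^2(\mathbf I-\Phi A^{-1}\Phi^\top)$. This has exactly the law of the requested measurements. Since $\Delta(x',g_\theta)\le\Delta(x,g_\theta)$, we get
$$
R_T(\pi',g_\theta)\le KR_{\lceil T/K\rceil}(\pi,g_\theta)\le KR_T(\pi,g_\theta).
$$

**Part (b).** Put $\gamma_t=\hat\theta_t-\theta$ and $Z_t=\sum_{s\le t}\sum_i\epsilon_s^i\phi(x_s^i)$. Projection onto a closed convex set is nonexpansive, so
$$
\|\gamma_t\|_{A_t}\le\|\theta_t-\theta\|_{A_t}=\|Z_t-\theta\|_{A_t^{-1}}. \tag{11}
$$
Every $x_s$ is spread. By (1) and (2), $A_t\succeq\kappa t\mathbf I$ for some $\kappa=\kappa(n,D)>0$. Hence
$$
\mathbb E\|\gamma_t\|^2\le\frac{\sigma^2nt+\|\theta\|^2}{(\kappa t)^2}.
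$$
Lemma 5(a) now gives the bounds $O(\sqrt T)$ and $O(\log T)$.

For (4) we use the usual determinant potential (Abbasi-Yadkori et al., 2011). One measurement changes $(A,Z)$ to $(A',Z')=(A+\phi\phi^\top,Z+\epsilon\phi)$. In conditional expectation, it raises $\|Z\|^2_{A^{-1}}$ by at most
$$
\sigma^2\phi^\top A'^{-1}\phi=\sigma^2\Big(1-\frac{\det A}{\det A'}\Big)\le\sigma^2\log\frac{\det A'}{\det A}.
$$
Summing and using (11) gives
$$
\mathbb E\|\gamma_t\|_{A_t}\le\|\theta\|+\sigma\sqrt{2D\log(1+nt)}.
$$

Since $\|\gamma_t\|_{A_t}^2=\|\gamma_t\|^2+n\sum_{s\le t}\|g_{\gamma_t}\|_{x_s}^2$, some $s\le t$ has $\|g_{\gamma_t}\|_{x_s}\le(nt)^{-1/2}\|\gamma_t\|_{A_t}$. Apply (3) at that $x_s$ with $\varepsilon=(nt)^{-1/2}$, and absorb the logarithm into the power. This gives
$$
\mathbb E\|g_{\gamma_t}\|_\infty\le C_\alpha\big(\|\theta\|+\sigma\sqrt D\big)(nt)^{-1/2+\alpha}.
$$

Both $x_{t+1}$ and a true optimum $x^*$ are spread. Therefore
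$$
\Delta(x_{t+1},g_\theta)\le\int_{\mathcal D}(d_{x^*}^2-d_{x_{t+1}}^2)g_{\gamma_t}\le|\mathcal D|h_n^2\|g_{\gamma_t}\|_\infty\le\frac Cn\|g_{\gamma_t}\|_\infty.
$$
The first step costs at most $C\|\theta\|/n$. Summing over $t$ proves (4). ∎

## Appendix F. Proof of Theorem 3

The upper bound follows from Proposition 1. For the lower bound, we construct a field in $\mathcal F$ with exactly two optimal configurations, each with quadratic growth. Heavy bumps hold $n-1$ robots in place, and two light bumps compete for the last robot. Competing groups of atoms also appear in the quantization lower bound of Bartlett et al. (1998). Step 4 is a margin argument of the kind used by Levrard (2015).

Work on the event of Lemma 1(b). Take $c_*<1/6$, so that $\mathcal F$ is almost surely rich.

**Step 1: the fields.**

Choose $z_1,\dots,z_{n-1}\in\mathcal D$ in turn, each as far as possible from the union of $\partial\mathcal D$ and the earlier sites. Let $2h$ be the last distance achieved. The sites are at least $2h$ from each other and from the boundary.

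Every point farther than $2h$ from the boundary is within $2h$ of a site. Also, for $q\in\mathcal D$ and $0\le t\le1$, the point $(1-t)q$ is at least $tr_0$ from the boundary. It follows that every point of $\mathcal D$ is within $Ch$ of a site, and hence $h\ge c/\sqrt n$.

Through Step 4, measure lengths in units of $h$. The constants in $O(\cdot)$ do not depend on $n$ or $D$. Put
$$
z_\pm=z_1\pm(\tfrac12,0),\qquad\delta=\tfrac1{100},\qquad w=\delta^2/10,
$$
and let $r>0$ be a sufficiently small constant. The bump $\psi(q)=\frac3{\pi r^2}(1-\|q\|/r)_+$ has integral one. For $|s|\le\frac12$ and $w_\pm=w(1\pm s)$, consider fields of the form
$$
f=\sum_{j<n}\psi(\cdot-z_j)+\sum_\pm w_\pm\psi(\cdot-z_\pm)+b,\qquad\frac r2\le b(q)\le\frac{3r}2. \tag{12}
$$
Their contrast is less than $\rho_0=2r^{-3}$.

When $b\equiv r$, the field is bounded by $C$ and is $C\sqrt n$-Lipschitz in the original units. If $c_*$ is small, Lemma 1(b) approximates it within $r/2$ by a member of $\mathcal F$. Do this for $s=\pm\frac12$ and interpolate linearly. We obtain a segment in $\mathcal F$ of fields of the form (12), parameterized by $s$.

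**Step 2: in an optimal configuration, each $z_j$ has a robot within $\delta$.**

Let $X$ be the set of positions in an optimal configuration for (12). Let $I$ be the set of $j<n$ with no robot within $\delta$ of $z_j$. Put $y_j=z_j$ for $j\in I$, and otherwise let $y_j$ be a robot nearest to $z_j$. The set $Y=\{y_1,\dots,y_{n-1}\}$ has $d_Y=O(1)$ on $\mathcal D$.

Adding a point $y$ to $Y$ lowers the cost by
$$
G(y)=\int_{\mathcal D}\big(d_Y(q)^2-\|q-y\|^2\big)_+f(q)\,dq.
$$
The factor multiplying $f$ is $O(1)$, is $O(1)$-Lipschitz, and is supported within distance $O(1)$ of $y$. If $\|y-z_j\|\ge\|y_j-z_j\|$ for all $j<n$, this factor also vanishes at every $z_j$. In that case
$$
G(y)=\sum_\pm w_\pm\big(d_Y(z_\pm)^2-\|y-z_\pm\|^2\big)_++O(r), \tag{13}
$$
where $d_Y(z_\pm)\in[0.49,0.51]$.

Formula (13) applies to the $|I|+1$ points of $X\setminus Y$, and gives $G\le2w+O(r)$ for each. On the other hand, adding the sites $z_j$ with $j\in I$ to $X$ gains at least $\delta^2-O(r)$ on each of their bumps. Passing from $X$ to $X\cup Y$ and then to $Y$ yields
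$$
\ell(Y,f)\le\ell(X,f)-|I|\big(\delta^2-O(r)\big)+(|I|+1)\big(2w+O(r)\big).
$$
If $I\ne\emptyset$, the right side is below $\ell(X,f)$, contradicting optimality.

**Step 3: a tie.**

We now have $X=Y\cup\{y\}$. Put $a_\pm=w_\pm d_Y(z_\pm)^2$, so that $\max_\pm a_\pm\ge0.24w$. Comparing $y$ with $z_\pm$ through (13) gives
$$
G(y)\ge\max_\pm a_\pm-O(r).
$$
If both terms of the sum in (13) were positive, then $\|y-z_\pm\|\ge0.49$ for both signs, and the sum would be at most $0.04w$. So exactly one term is positive. Its sign $\varsigma$ satisfies
$$
a_\varsigma-w_\varsigma\|y-z_\varsigma\|^2\ge\max_\pm a_\pm-O(r).
$$
Thus $\|y-z_\varsigma\|\le\delta$. Moreover, $\varsigma=+$ when $s=\frac12$, and $\varsigma=-$ when $s=-\frac12$.

Let $U_\pm$ be the compact set of configurations with $\|x^j-z_j\|\le\delta$ for $j<n$ and $\|x^n-z_\pm\|\le\delta$. Up to relabeling, all optima lie in $U_+\cup U_-$. The continuous function $\min_{U_+}\ell-\min_{U_-}\ell$ changes sign along the segment. Hence some field $f_0\in\mathcal F$ of the form (12) has optima $x_+\in U_+$ and $x_-\in U_-$.

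**Step 4: quadratic growth.**

Let $x$ be $x_+$ or $x_-$, and let $x'$ satisfy $\xi_i:=\|x'^i-x^i\|\le2\delta$ for all $i$. Since $M(x,f_0)=0$,
$$
\Delta(x',f_0)=\sum_i\xi_i^2\int_{\mathcal V^i(x)}f_0-\sum_{i\ne j}\int_{E_{ij}}\big(\|q-x'^i\|^2-\|q-x'^j\|^2\big)f_0,
$$
where $E_{ij}=\mathcal V^i(x)\cap\mathcal V^j(x')$.

Each bump lies in the interior of one cell, with the same index for $x$ and $x'$. The unoccupied light bump belongs to robot $1$. Hence every cell has mass at least $w/2$, and $f_0\le3r/2$ on each $E_{ij}$.

All cells have diameter $O(1)$, and the robots are at least $0.4$ apart. So each index occurs in $O(1)$ nonempty sets $E_{ij}$. On $E_{ij}$, the inequality $\|q-x^i\|\le\|q-x^j\|$ implies
$$
0\le\|q-x'^i\|^2-\|q-x'^j\|^2\le C(\xi_i+\xi_j).
$$
The middle expression is affine in $q$, with slope at least $0.8$. Therefore $|E_{ij}|=O(\xi_i+\xi_j)$, and
$$
\Delta(x',f_0)\ge\big(w/2-O(r)\big)\sum_i\xi_i^2.
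$$

In particular, $x_\pm$ is the only optimum in $U_\pm$. By compactness, there is $\kappa>0$ with
$$
\Delta(x',f_0)\ge\kappa\min_\pm\operatorname{dist}(x',x_\pm)^2\qquad\text{for all }x'\in\mathcal D^n. \tag{14}
$$

**Step 5: the regret bound.**

From here on, constants may depend on $f_0$, $\sigma$ and the features. Multiply $f_0$ by a positive constant so that its coefficient vector has norm below $B$. Its contrast is below $\rho_0$, so it is an interior point of the parameter set.

By (R1), some $g\in\mathcal F$ vanishes at the robots of both $x_+$ and $x_-$ and has $\ell(x_+,g)-\ell(x_-,g)=1$. For small $\eta>0$, the fields $f_0\pm\eta g$ are admissible. By (14), Lemma 6 applies to $f_0$ and $\eta g$ with $K=C\eta^2$. Moreover,
$$
S\ge2\ell^*(f_0)-\ell(x_-,f_0+\eta g)-\ell(x_+,f_0-\eta g)=\eta.
$$
So every probe-free policy has regret at least $\min\{c\eta^{-2},\eta T/8\}$ on one of these three fields. Taking $\eta=T^{-1/3}$ completes the proof. ∎
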